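# Kinks in the Loss Limit How Much Gradient Sparsification Can Improve Differentially-Private Convex Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a purely differentially-private learner can gain in high dimension when the averaged gradient is compressible, even though individual gradients may be dense. The answer depends on the decay of the sorted gradient entries and on the *kink order* $r$ of the loss, which is one plus the largest dimension of a subdifferential. For $\kappa$-sparse gradients, $d$ parameters, $n$ records, and privacy budget $\epsilon$, the optimal excess loss has order
$$\min\Big\{\sqrt\kappa,\ \kappa\sqrt{\tfrac{\log d}{n\epsilon}},\ \sqrt r\,\kappa^{3/2}\tfrac{\log d}{n\epsilon}\Big\}.$$
Differentiability alone therefore gives the rate $1/(n\epsilon)$. Kinks cost a factor $\sqrt r$, until the rate has fallen to $1/\sqrt{n\epsilon}$. We prove a lower bound for every decay profile and every $r$. We match it up to constants for differentiable losses, for unrestricted convex losses, and for exactly sparse gradients. In the remaining cases, we match it up to a factor $\log^2(2r)$.

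## 1 Introduction

The cost of differential privacy grows with the number of model parameters. Under pure differential privacy, no algorithm has a non-trivial guarantee for all convex Lipschitz losses once the number of parameters $d$ exceeds $n\epsilon$ [2]. Training larger models privately requires structure.

Farokhi [1] proposed keeping the $\kappa$ largest entries of the *averaged* gradient and releasing them by compressed sensing with Laplace noise. For differentiable convex losses with bounded partial derivatives, and up to the dependence on the training horizon, this gives excess loss
$$\mathcal O\big(\sqrt{d-\kappa}\big)+\mathcal O\big(\kappa^2\log(d/\kappa)/\epsilon\big).\tag{1}$$
The first term pays for the discarded entries and the second for the noise. That paper gives no lower bound, and it leaves non-smooth losses, such as the hinge loss, for future work.

In this paper, we ask how far (1) can be improved by any algorithm. We suppose that the $k$-th largest entry of the averaged gradient is at most $a_k$ in magnitude. We measure non-differentiability by the kink order $r$. A differentiable loss has order $1$, and a maximum of $r$ differentiable convex functions has order at most $r$.

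**Theorem 1 (Informal).** *Let the domain have diameter $D$, let the partial derivatives of each record's loss be bounded by $\Xi$, and put $\eta_k=\Xi k\log(ed)/(n\epsilon)$. For $\epsilon\le1$ and $d\ge(n\epsilon)^{1+\gamma}$ with fixed $\gamma>0$, the optimal excess loss has order*
$$D\Big(\sum_{k=1}^d\min\{a_k^2,\ a_k\eta_k,\ r\eta_k^2\}\Big)^{1/2}.$$
*This holds up to constants if $r$ is bounded, if $r\ge n\epsilon$, or if the gradient is exactly sparse. It always holds up to a factor $\log^2(2r)$.*

For $r=1$, the theorem identifies the best possible version of (1). The first term becomes the norm of the discarded entries, and the second becomes $\kappa^{3/2}\log(d)/(n\epsilon)$.

This optimal bound does not extend to non-differentiable losses. Even when the gradient has a single non-zero entry, so that sparsification discards nothing, kinks can raise the optimal error from $\log(d)/(n\epsilon)$ to its square root. For profiles $a_k\propto k^{-\alpha}$, kinks are free when $\alpha<2$ and polynomially costly when $\alpha>2$.

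## 2 Related Work

For general convex Lipschitz losses, Bassily, Smith, and Thakurta [2] found the optimal rate. Linear losses are hardest there, so kinks cost nothing. Asi et al. [3] separated smooth from non-smooth losses in $\ell_1$ geometry. Their separation needs a bound on the smoothness constant, as do the guarantees for private greedy coordinate descent [4]. Our results involve no smoothness constant. To our knowledge, the dimension of the subdifferential has not appeared in a private minimax rate before.

The closest study is that of Ghazi et al. [5], who assume that each record's gradient is $s$-sparse. Under pure privacy, they prove an upper bound of order $(s\log d/(n\epsilon))^{1/3}$ and, for mean estimation, a lower bound with exponent $1/2$. The two models are incomparable, because an average of sparse vectors can be dense and an average of dense vectors can be sparse. In our model, linear losses with sparse gradients have the rate $1/(n\epsilon)$, so our square-root lower bound cannot come from mean estimation. Private estimation of sparse or nearly sparse means, studied under other assumptions in [6, 7, 8], is the analogue of that linear case.

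Our proofs borrow several ideas. The lower bound combines packing [9] with the maxima of linear functions used in oracle complexity [10]. Algorithm 1 applies the exponential mechanism [11] to shrinking sets, as in [12], along a chain of covers. Algorithm 2 uses randomized ternary quantization [13] and random levels, which [5] uses for bias reduction. It privatizes an entire transcript at once. Fitzsimons [14] did this for query release using a likelihood envelope, while our score is closer to inverse sensitivity [15]. The new ingredients are the multiscale hard instances, a fixed-point argument that turns kink order into a small set of candidate models, and a count of nearly consistent transcripts that loses no logarithm.

## 3 Differentially-Private Machine Learning with Compressible Gradients

Let $\Theta\subset\mathbb R^d$ be compact and convex, with Euclidean diameter at most $D$. Each record $z$ has a convex loss $\ell_z$, which includes any regularizer, on an open convex set $U\supset\Theta$. A dataset $\mathcal D$ of $n$ records defines $f=f_{\mathcal D}=\frac1n\sum_{z\in\mathcal D}\ell_z$. The excess loss of $\theta\in\Theta$ is $f(\theta)-\min_\Theta f$.

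We write $|v|_{(i)}$ for the $i$-th largest magnitude in $v$, with $|v|_{(i)}=0$ for $i>d$. We write $\Pi_K$ for Euclidean projection onto $K$. Logarithms are natural, and $\lesssim$ hides absolute constants.

**Assumption 1.** Every subgradient $v$ of every $\ell_z$ satisfies $\|v\|_\infty\le\Xi$.

This is the boundedness assumption of [1]. The next two assumptions concern only the average $f$. Fix a profile $\Xi\ge a_1\ge\dots\ge a_d\ge0$, with $a_i=0$ for $i>d$, and fix $r\in\{1,2,\dots,\infty\}$.

**Assumption 2 (Compressibility).** Wherever $f$ is differentiable, $|\nabla f(\theta)|_{(i)}\le a_i$ for all $i$.

**Assumption 3 (Kink Order).** For all $\theta\in U$, the set $\partial f(\theta)$ has affine dimension at most $r-1$.

The *$\kappa$-sparse profile* has $a_i=\Xi$ for $i\le\kappa$ and $a_i=0$ otherwise.

**Definition 1 (Differential Privacy).** An algorithm $\mathcal A$ is $\epsilon$-differentially private if $\mathbb P\{\mathcal A(\mathcal D)\in S\}\le e^\epsilon\,\mathbb P\{\mathcal A(\mathcal D')\in S\}$ for all measurable $S$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record.

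Define the optimal excess loss by
$$R_r=\sup_{\Theta,\ell}\ \inf_{\mathcal A}\ \sup_{\mathcal D}\ \Big(\mathbb E f_{\mathcal D}(\mathcal A(\mathcal D))-\min_\Theta f_{\mathcal D}\Big).$$
Here $\ell$ obeys Assumption 1, and $\mathcal A$ takes values in $\Theta$ and is $\epsilon$-differentially private on *all* datasets. The last supremum is over datasets that obey Assumptions 2 and 3.

For $x>0$, put $\eta_k=kx$ and
$$H_r=H_r(x)=\Big(\sum_{k=1}^d\min\{a_k^2,\ a_k\eta_k,\ r\eta_k^2\}\Big)^{1/2}.$$
Let $h=\#\{k:a_k>\eta_k\}$, $m=\#\{k:a_k>r\eta_k\}$, and $\tau_s=(\sum_{k>s}a_k^2)^{1/2}$. Then $m\le h$ and
$$H_r^2=\sum_{k\le m}r\eta_k^2+\sum_{m<k\le h}a_k\eta_k+\tau_h^2.\tag{2}$$

Write $N=n\epsilon$. In all propositions and proofs, we rescale and translate so that $D=\Xi=1$ and $0\in\Theta$.

We start with the hard instances. They are built from independent blocks. Each block hides $r_jm_j$ coordinates but shows only $m_j$ of them in any gradient.

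**Proposition 1.** *Let $\epsilon\le1$. Consider finitely many blocks $j$, each with positive integers $m_j,r_j,q_j$ and a magnitude $p_j\in[0,1]$. Put $k_j=r_jm_j$, and suppose that:*

1. *$\sum_jk_jq_j\le d$;*
2. *$\sum_j(r_j-1)\le r-1$;*
3. *there are disjoint sets $I_j\subseteq\{1,\dots,d\}$ with $|I_j|=m_j$ and $p_j\le a_i$ for all $i\in I_j$;*
4. *$p_jN\le12k_j\log(eq_j)$.*

*Then $R_r^2\gtrsim\sum_jp_j^2m_j/r_j$.*

*Proof.* Discard blocks with $p_j=0$, and let $\Theta$ be the centered ball of radius $1/2$. By condition 1, block $j$ can be given its own $k_j$ buckets of $q_j$ coordinates each. Arrange these buckets in $r_j$ groups of $m_j$. In every bucket, independently choose a uniformly random signed coordinate vector.

Let $b_{j,l}$ be the sum of the chosen vectors in group $l$. Then $u_j=k_j^{-1/2}\sum_lb_{j,l}$ is a unit vector. A maximum is at least an average, so
$$\phi_j(\theta):=\max_{l\le r_j}\langle-b_{j,l},\theta\rangle\ \ge\ -\sqrt{m_j/r_j}\,\langle u_j,\theta\rangle.\tag{3}$$
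Equality holds when $\theta^j$, the restriction of $\theta$ to block $j$, is a multiple of $u_j$.

Put $\beta=1/4000$ and $n_j=\lceil\beta p_jn\rceil\le n$. Give record $t$ the loss $\sum_{j:n_j\ge t}(\beta p_jn/n_j)\phi_j$, so that $f=\beta\sum_jp_j\phi_j$. Assumption 1 holds because the blocks are disjoint. Conditions 3 and 2 give Assumptions 2 and 3, respectively.

Say that an output $\hat\theta$ *finds* block $j$ if $\langle u_j,\hat\theta\rangle>\|\hat\theta^j\|_2/2$. First suppose that $\hat\theta$ is independent of $u_j$. Condition on $\hat\theta$ and drop the index $j$. A zero restriction never finds the block, so normalize the restriction to a unit vector $y$. Let $\xi_i$ be the inner product of $y$ with the vector chosen in bucket $i$. Finding the block means that $\sum_i\xi_i>\sqrt k/2$.

This event has probability at most $1/2$ by symmetry. It has probability at most $e^{-k/8}$ by Hoeffding's inequality for the signs. By the Cauchy–Schwarz inequality, it also requires at least $k/16$ of the $\xi_i$ to exceed $1/(4\sqrt k)$. At most $16k$ entries of $y$ are that large in magnitude, so the expected number of such $\xi_i$ is at most $8k/q$. The Chernoff bound then gives probability at most $(128e/q)^{k/16}$. Since $\max\{2,\log(q/(128e))\}\ge\frac15\log(eq)$, the block is found with probability at most
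$$\min\{\tfrac12,\ e^{-k\log(eq)/80}\}\le\min\{\tfrac12,\ e^{-4\nu}\},\qquad\nu:=\beta pN,\tag{4}$$
where we used condition 4.

Deleting $\phi_j$ from all losses changes $n_j$ records and makes the output independent of $u_j$. Moreover, $n_j\epsilon\le\nu+1$. Now apply group privacy to (4). If $\nu\le1$, the actual output misses block $j$ with probability at least $e^{-2}/2$. If $\nu>1$, it finds the block with probability at most $e^{2\nu-4\nu}\le e^{-2}$. In both cases, it misses with probability at least $e^{-2}/2$.

Put $w_j=p_j\sqrt{m_j/r_j}$. Let $c_j=1$ if block $j$ is found and $c_j=1/2$ otherwise. By (3),
$$f(\hat\theta)\ge-\beta\sum_jw_jc_j\|\hat\theta^j\|_2\ge-\frac\beta2\Big(\sum_jw_j^2c_j^2\Big)^{1/2},\qquad\min_\Theta f=-\frac\beta2\|w\|_2.$$
By Jensen's inequality, the expected excess loss is at least $\frac\beta2\big(1-\sqrt{1-3e^{-2}/8}\big)\|w\|_2$. Some choice of the hidden vectors attains at least this average. ∎

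Three choices of blocks give the three terms of (2).

**Proposition 2.** *If $\epsilon\le1$ and $1\le N\le d/2$, then $R_r\gtrsim H_r(x)$ for $x=\log(ed/N)/N$.*

*Proof.* **The third term.** Put $t_k=\min\{a_k,k\log(ed/k)/N\}$. Then $t_k/k$ is non-increasing. Also $t_k\ge\min\{a_k,\eta_k\}$, because this is immediate for $k\le N$ and $t_k=a_k$ for $k>N$. For each $j\ge0$ with $2^j\le\max\{1,d/16\}$, take
$$r_j=1,\quad m_j=2^j,\quad I_j=\{2^j,\dots,2^{j+1}-1\},\quad q_j=\big\lfloor\sqrt{d/2^j}\big\rfloor,\quad p_j=t_{2^{j+1}-1}.$$
Conditions 2 and 3 are immediate. Condition 1 is clear if there is one block, and otherwise $\sum_j\sqrt{d2^j}\le(d/4)/(1-2^{-1/2})\le d$. Condition 4 holds because $p_jN\le2m_j\log(4eq_j^2)\le6m_j\log(eq_j)$.

Assign each $k\le d$ to the last block with $2^{j+1}-1\le k$. Then $k\le32m_j$ and $t_k\le32p_j$. Hence
$$R_r^2\gtrsim\sum_jm_jp_j^2\gtrsim\sum_kt_k^2\ge\tau_h^2.$$

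For the other two terms, every block has $q_j=q:=\lfloor d/(2N)\rfloor$. Note that $1\le Nx\le\log(4eq)\le3\log(eq)$.

**The first term.** If $m\ge1$, take one block with $m_1=m$, $r_1=r$, $I_1=\{1,\dots,m\}$, and $p_1=r\eta_m<a_m$. Then $k_1=p_1/x\le N$, and all four conditions hold. Thus $R_r^2\gtrsim rm\eta_m^2\ge\sum_{k\le m}r\eta_k^2$.

**The second term.** For each $j\ge0$ with $i_j:=2^j(m+1)\le h$, take
$$p_j=a_{i_j},\quad I_j=\{i:i_j/2<i\le i_j\},\quad m_j=\lceil i_j/2\rceil,\quad r_j=\lceil\lambda_j/2\rceil,$$
where $\lambda_j=p_j/\eta_{i_j}$. Condition 3 holds. We have $1<\lambda_j\le r$ and $\lambda_{j+1}\le\lambda_j/2$, so $\sum_j(r_j-1)<r$, which is condition 2. Since $\lambda_j/2\le r_j\le\lambda_j$, we have $k_j\le p_j/x\le4k_j$, which gives condition 4. With $\omega_j=i_j^2p_jx$, we also have
$$p_j^2m_j/r_j\ge\omega_j/2,\qquad\sum_{i_j\le k<2i_j}a_k\eta_k\le2\omega_j.$$

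To obtain condition 1, group the blocks according to the interval $(2^{-l-1},2^{-l}]$ that contains $p_j$, and keep only the last block of each group. Since $\omega_j$ is proportional to $4^jp_j$, this retains at least $3/8$ of $\sum_j\omega_j$. The retained magnitudes sum to at most $2$, so $\sum_jk_jq\le2q/x\le2Nq\le d$. Therefore $R_r^2\gtrsim\sum_{m<k\le h}a_k\eta_k$. ∎

We now turn to upper bounds. In Propositions 3–6, we assume $N\le d$ and set $L=\log(ed)$ and $x=L/N$.

Let $g(\theta)$ be the lexicographically largest element of $\partial f(\theta)$, which is a Borel function of $\theta$. Lexicographic maxima are additive over Minkowski sums. Changing one record therefore changes $g(\theta)$ by at most $2/n$ in each entry.

The set $\partial f(\theta)$ is the convex hull of the compact set of limits of gradients at points tending to $\theta$ [16, Theorem 25.6]. Under Assumption 2, all its extreme points therefore obey the profile, and $g(\theta)$ is one of them. In particular, every point of $\Theta$ has excess loss at most $\|a\|_2$. This equals $H_r$ when $h=0$, so we may assume $h\ge1$. Then $h\eta_{h+1}^2\le4\sum_{k\le h}\eta_k^2$, and so
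$$\frac1d\le\eta_1\le E_0:=\Big(\sum_i\min\{a_i,\eta_{h+1}\}^2\Big)^{1/2}\le2H_1\le2H_r.\tag{5}$$

The greedy sparsifier of [1] is discontinuous, so its sensitivity does not decrease with $n$. We replace it by soft thresholding:
$$[S_s(v)]_i=\operatorname{sign}(v_i)\big(|v_i|-|v|_{(s+1)}\big)_+.$$
The map $S_s$ has $s$-sparse values and is $2$-Lipschitz in $\ell_\infty$. It satisfies $|v-S_s(v)|_{(i)}=|v|_{(\max\{i,s+1\})}$. We measure the width of a set $K\subseteq\Theta$ by
$$W_k(K)=\sup_{\theta,\theta'\in K}\sum_i\min\{a_i,\eta_k\}\,|\theta-\theta'|_{(i)}.$$
By the Cauchy–Schwarz inequality, $W_{h+1}(\Theta)\le E_0$.

**Proposition 3.** *Let $K\subseteq\Theta$ be convex, $k\ge1$, and $0<\epsilon'\le\epsilon$. Let $\mathcal F$ be a non-empty family of at most $e^{8kL}$ non-empty subsets of $K$. There is an $\epsilon'$-differentially private choice $F=\mathrm{Select}(\mathcal F,K,k,\epsilon')\in\mathcal F$ such that, under Assumption 2,*
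$$\mathbb E\inf_Ff\le\inf_{\bigcup\mathcal F}f+130\,\frac{\epsilon}{\epsilon'}\,W_k(K).$$

*Proof.* Let $s=\#\{i:a_i>\eta_k\}$ and $W=W_k(K)$, and fix $\theta_0\in K$. For $\theta=\theta_0+z\in K$, define
$$\tilde f(\theta)=\int_0^1\big\langle S_s(g(\theta_0+tz)),z\big\rangle\,dt.$$
Without $S_s$, this integral equals $f(\theta)-f(\theta_0)$. Under Assumption 2, we have $|g-S_s(g)|_{(i)}\le\min\{a_i,\eta_k\}$. The rearrangement inequality then gives $|\tilde f(\theta)-f(\theta)+f(\theta_0)|\le W$.

On any dataset, changing one record changes $S_s(g)$ by a $2s$-sparse vector with entries at most $4/n$ in magnitude. So $\tilde f(\theta)$ changes by at most
$$\frac8n\sum_{i\le s}|z|_{(i)}\le\Delta:=\frac{8W}{n\eta_k}.$$
If $W=0$, any fixed choice works. Otherwise, choose $F$ with probability proportional to $\exp(-\epsilon'\inf_F\tilde f/(2\Delta))$. This exponential mechanism [11] is $\epsilon'$-differentially private. Its expected score exceeds the minimum by at most $2\Delta\log|\mathcal F|/\epsilon'\le128W\epsilon/\epsilon'$. Passing from $\tilde f$ to $f$ costs another $2W$. ∎

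The next proposition gives a small, data-independent set of candidate models. It is the only step of the upper bound that uses Assumption 3.

**Proposition 4.** *Let $K\subseteq\Theta$ be non-empty, compact, and convex, and let $k\ge r(m+1)$ be an integer. Let $\mathcal X_k(K)$ consist of the points $\Pi_K(-d\cdot v)$, where $v$ is $2k$-sparse with entries in $d^{-3}\mathbb Z\cap[-1,1]$. Then $|\mathcal X_k(K)|\le e^{8kL}$ and, under Assumptions 2 and 3,*
$$\min_{\mathcal X_k(K)}f\le\min_Kf+2W_k(K)+2/d.$$

*Proof.* The number of points is at most $(d(2d^3+1))^{2k}\le e^{8kL}$.

Consider the map $v\mapsto\partial f(\Pi_K(-d\cdot S_{2k}(v)))$ on $[-1,1]^d$. It has a closed graph, and its values are non-empty convex subsets of $[-1,1]^d$. Kakutani's theorem [17] gives a fixed point. That is, $v\in\partial f(\bar\theta)$ for $\bar\theta=\Pi_K(-d\cdot S_{2k}(v))$.

Let $\theta^*$ minimize $f$ on $K$, and put $z=\bar\theta-\theta^*$. Optimality of the projection gives
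$$\langle S_{2k}(v),z\rangle\le-\langle\bar\theta,z\rangle/d\le1/d.$$

By Assumption 3 and Carathéodory's theorem, $v$ is a convex combination of at most $r$ extreme points of $\partial f(\bar\theta)$. Each has at most $m$ entries outside $[-\eta_k,\eta_k]$, because $a_{m+1}\le r\eta_{m+1}\le\eta_k$. Clip the entries of these extreme points to that interval, and let $y$ be the same convex combination of the clipped vectors.

The vector $v-y$ is $k$-sparse, so $|v|_{(i+k)}\le|y|_{(i)}$. Hence
$$|v-S_{2k}(v)|_{(i)}=|v|_{(\max\{i,2k+1\})}\le|y|_{(\lceil i/2\rceil)}.$$
It follows that
$$\langle v-S_{2k}(v),z\rangle\le2\sum_i|y|_{(i)}|z|_{(i)}\le2W_k(K).$$
The last step holds because the sum is convex in $y$ and is at most $W_k(K)$ at each clipped vector. Thus $f(\bar\theta)-f(\theta^*)\le\langle v,z\rangle\le2W_k(K)+1/d$.

Finally, round $S_{2k}(v)$ toward zero onto the grid. This moves $\bar\theta$ by at most $d^{-3/2}$. Since $f$ is $\sqrt d$-Lipschitz, it changes the loss by at most $1/d$. ∎

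Selecting directly from $\mathcal X_k(\Theta)$ would lose a factor $r$ for sparse gradients. To obtain $\sqrt r$, Algorithm 1 first shrinks the domain. For finite $r$, let $k_j=2^j(h+1)$, and let $J$ be the least $j\ge0$ with $k_j\ge r(m+1)$. With $E_0$ as in (5), put
$$E_j=\frac2{\sqrt{k_j}}\sum_{i\le h}\min\{a_i,\eta_{k_j}\}+\tau_h\quad(1\le j\le J),\qquad\epsilon_j=\frac{\epsilon\sqrt{E_j}}{\sum_{l=0}^J\sqrt{E_l}}.$$

> **Algorithm 1: Private selection in nested boxes.**
> 1. Set $K_0=\Theta$.
> 2. For $j=0,\dots,J-1$, put $t=k_{j+1}^{-1/2}$. Let $\mathcal F_j$ consist of the non-empty sets $K_j\cap(y+[-t,t]^d)$ with $y\in t\mathbb Z^d$ and $\|y\|_2\le1$. Set $K_{j+1}=\mathrm{Select}(\mathcal F_j,K_j,k_j,\epsilon_j)$.
> 3. Return $\mathrm{Select}(\mathcal X_{k_J}(K_J),K_J,k_J,\epsilon_J)$, treating points as singletons.

**Proposition 5.** *Algorithm 1 is $\epsilon$-differentially private, and it shows that*
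$$R_r\lesssim\Big(\sum_{j=0}^J\sqrt{E_j}\Big)^2\lesssim\log^2(2r)\,H_r.$$

*Proof.* Privacy follows from adaptive composition, since $\sum_j\epsilon_j=\epsilon$.

Rounding toward zero shows that $\mathcal F_j$ covers $K_j$. Each $y/t$ is an integer vector with $\ell_1$ norm at most $k_{j+1}$, so $|\mathcal F_j|\le(2d+1)^{k_{j+1}}\le e^{4k_jL}$. For $j\ge1$, the set $K_j$ has $\ell_\infty$ diameter at most $2/\sqrt{k_j}$ and Euclidean diameter at most $1$. Hence $W_{k_j}(K_j)\le E_j$ for every $j$. By Propositions 3 and 4, the expected excess loss is at most
$$130\sum_j\frac\epsilon{\epsilon_j}E_j+2E_J+\frac2d\lesssim\Big(\sum_j\sqrt{E_j}\Big)^2.$$

For the second inequality, fix $j\ge1$ and put $b_i=\min\{a_i,\eta_{k_j}\}$. Then
$$\Big(\sum_{i\le h}b_i\Big)^2\le2\sum_{i\le h}b_i\sum_{l\le i}b_l\le2\sum_{i\le h}b_i\,i\,\eta_{k_j}=2k_j\sum_{i\le h}b_i\eta_i.$$
Minimality of $J$ gives $\eta_{k_j}\le2r\eta_{m+1}$, so $\sum_{i\le m}b_i\eta_i\le6\sum_{i\le m}r\eta_i^2$. By (2),
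$$E_j^2\le16\sum_{i\le h}b_i\eta_i+2\tau_h^2\le96H_r^2.$$
Together with (5) and $J\le\lceil\log_2r\rceil$, this proves the claim. ∎

For unrestricted kinks, we remove the logarithms by letting all scales share one privacy budget. Put $\beta=1/4000$. The *levels* are the integers $j\ge0$ with $p_j:=2^j\eta_{h+1}/\beta<a_1$. If there are none, then $\|a\|_2\le E_0/\beta$ and any fixed output suffices. Otherwise, define
$$s_j=\#\{i:a_i>p_j/2\},\quad T_j=\Big\lfloor\frac{2^j(h+1)}{s_j}\Big\rfloor,\quad T=\sum_jT_j,\quad\pi_j=\frac{T_j}T,\quad V=\sum_j\frac{p_j^2s_j}{\pi_j}.$$
There are at most $\log_2N\le1.5L$ levels. Since $1\le s_j\le h$, we have
$$T_j\ge2^j,\qquad\frac{\beta p_jN}{2L}\le T_js_j\le\frac{\beta p_jN}L.\tag{6}$$

> **Algorithm 2: Private selection of a sparsified gradient transcript.**
> 1. Independently for $t=1,\dots,T$, draw a level $j_t\sim\pi$. Then draw independent thresholds $u_{t,1},\dots,u_{t,d}$, uniform on $[p_{j_t},2p_{j_t}]$.
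> 2. A *transcript* is a sequence of vectors $v_t\in\{-1,0,1\}^d$ in which $v_t$ is $s_{j_t}$-sparse. It determines the iterates $\theta_1=0$ and $\theta_{t+1}=\Pi_\Theta\big(\theta_t-(TV)^{-1/2}p_{j_t}v_t/\pi_{j_t}\big)$.
> 3. The entry $v_{t,i}$ claims that $g_i(\theta_t)$ lies in $(-\infty,-u_{t,i}]$, $[-u_{t,i},u_{t,i}]$, or $[u_{t,i},\infty)$, according as it is $-1$, $0$, or $1$. Its *violation* is the distance from $g_i(\theta_t)$ to that interval. The score $\sigma(v)$ is the largest violation in the transcript.
> 4. Draw a transcript with probability proportional to $e^{-N\sigma(v)/4}$. Return $\frac1T\sum_{t\le T}\theta_t$.

**Proposition 6.** *Algorithm 2 is $\epsilon$-differentially private. Under Assumption 2, its excess loss is $\mathcal O(H_\infty)$ with probability at least $1/2$. Moreover, $R_\infty\lesssim H_\infty$.*

*Proof.* Condition on step 1. The set of transcripts and their iterates do not depend on the data, and $\sigma$ has sensitivity $2/n$. Step 4 is therefore an $\epsilon$-differentially private exponential mechanism.

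**The true transcript is accurate.** Define $v^*$ recursively by $v^*_{t,i}=\operatorname{sign}(g_i(\theta_t))\,\mathbf 1\{|g_i(\theta_t)|>u_{t,i}\}$. Under Assumption 2, this is a transcript with score zero.

Given the past, the step $G_t=p_{j_t}v_t^*/\pi_{j_t}$ has second moment at most $V$. The intervals $[p_j,2p_j]$ are consecutive and cover $[p_0,a_1]$, so its mean has entries $\operatorname{sign}(g_i)(|g_i|-p_0)_+$. Its bias therefore has norm at most $E_0/\beta$.

With $\mu=(TV)^{-1/2}$ and a minimizer $\theta^*$, telescoping $\|\theta_t-\theta^*\|_2^2$ gives
$$\sum_t\langle G_t,\theta_t-\theta^*\rangle\le\frac1{2\mu}+\frac\mu2\sum_t\|G_t\|_2^2.$$
By convexity, the average iterate of $v^*$ has expected excess loss at most $\sqrt{V/T}+E_0/\beta$. By (6),
$$\frac VT\le\frac{2x}\beta\sum_jp_js_j^2=\frac{2x}\beta\sum_{i\le h}(2i-1)\sum_{j:p_j<2a_i}p_j\le\frac{16}\beta\sum_{i\le h}a_i\eta_i\le\frac{16}\beta H_\infty^2.$$
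By (5) and Markov's inequality, this excess loss is $\mathcal O(H_\infty)$ with probability at least $3/4$.

**The true transcript is usually drawn.** By Chebyshev's inequality and (6), every level $j$ occurs at most $6T_j$ times, except with probability at most $\sum_j1/(25T_j)\le0.08$. Fix such a sequence of levels. Let $M(\rho)$ be the number of transcripts with score at most $\rho$.

Fix a prefix $v_1,\dots,v_{t-1}$. It determines $\theta_t$ without reference to the thresholds. Write $j=j_t$, and count the choices of $v_t$ whose violations are all at most $\rho$.

- If $\rho\ge p_j/2$, there are at most $(2d+1)^{s_j}\le e^{2s_jL}$ choices.
- If $\rho<p_j/2$, then $v_{t,i}=0$ is forced whenever $|g_i|\le p_j/2$. At most $s_j$ entries remain. Each has one admissible value, or two if $\big||g_i|-u_{t,i}\big|\le\rho$. These events are independent and have probability at most $2\rho/p_j$. The expected number of choices is thus at most $e^{2\rho s_j/p_j}$.

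Thresholds are independent across rounds, so these bounds multiply. By (6) and the bound on the number of levels,
$$\log\mathbb EM(\rho)\le\sum_j\frac{12\rho T_js_j}{p_j}+\sum_{j:p_j\le2\rho}12T_js_jL\le(18+48)\beta N\rho.$$
The true transcript has weight $1$. The probability of drawing another one is therefore at most
$$\mathbb E\sum_{v\ne v^*}e^{-N\sigma(v)/4}=\int_0^\infty\big(\mathbb EM(\rho)-1\big)\frac N4e^{-N\rho/4}\,d\rho\le\frac1{1-264\beta}-1<0.08.$$
The algorithm thus succeeds with probability at least $3/4-0.16>1/2$.

**A bound in expectation.** Run the procedure independently with budgets $\epsilon/(4l^2)$ for $l=1,\dots,d$. Recompute the parameters for each budget, and return a fixed point of $\Theta$ in the trivial cases. These budgets sum to less than $\epsilon/2$.

Since $H_\infty(4l^2x)\le2lH_\infty(x)$, run $l$ has excess loss $\mathcal O(lH_\infty)$ with probability at least $1/2$. Considering the first successful run shows that the best output has expected excess loss
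$$\mathcal O\Big(H_\infty\sum_ll2^{-l}\Big)+2^{-d}\sqrt d\lesssim H_\infty,$$
where we used $2^{-d}\sqrt d\le1/d$ and (5). Choose among the outputs by Proposition 3 with $K=\Theta$, $k=h+1$, and $\epsilon'=\epsilon/2$. This adds at most $260E_0\lesssim H_\infty$. ∎

We can now state the main result in the original units.

**Theorem 1.** *Let $\epsilon\le1$ and $1\le n\epsilon\le d/2$. Put*
$$x_-=\frac{\Xi\log(ed/(n\epsilon))}{n\epsilon},\qquad x_+=\frac{\Xi\log(ed)}{n\epsilon}.$$
*For every profile $a$ and every $r\in\{1,2,\dots,\infty\}$,*
$$DH_r(x_-)\ \lesssim\ R_r\ \lesssim\ D\min\big\{\log^2(2r)H_r(x_+),\ H_\infty(x_+)\big\},$$
*where the first entry of the minimum is omitted for $r=\infty$. If $r\ge n\epsilon$, or if $a$ is the $\kappa$-sparse profile, then $R_r\lesssim DH_r(x_+)$.*

*Proof.* The displayed bounds follow from Propositions 2, 5, and 6, since $R_r\le R_\infty$. If $r\ge N$, then $r\eta_k\ge1\ge a_k$ for all $k$, so $H_r=H_\infty$.

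Now take the $\kappa$-sparse profile. If $m=\kappa$, then $h=\kappa$, $\tau_h=0$, and $E_j\le2\kappa\sqrt{k_j}\,x_+$ for all $0\le j\le J$. These bounds grow geometrically, and $k_J\le2r(\kappa+1)$. Proposition 5 gives $R_r\lesssim\sqrt r\,\kappa^{3/2}x_+\lesssim H_r$.

If $m<\kappa$, then $r\eta_\kappa\ge1$, so $r\eta_k^2\ge\eta_k/2$ for $k\ge\kappa/2$. These indices carry at least half of $H_\infty^2$. Hence $H_\infty\le2H_r$, and Proposition 6 applies. ∎

We have $H_r(tx)\le tH_r(x)$ for $t\ge1$. If $d\ge(n\epsilon)^{1+\gamma}$, then $H_r(x_-)$ and $H_r(x_+)$ differ by a factor of at most $1+1/\gamma$. This gives the informal statement in the introduction.

## 4 Illustrative Examples

In this section, $D=\Xi=1$, the hypotheses of Theorem 1 hold, and $d\ge(n\epsilon)^{1+\gamma}$. We write $x=\log(ed)/(n\epsilon)$. Constants may depend on $\gamma$.

**Differentiable losses.** For every profile,
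$$R_1\asymp\Big(\sum_k\min\{a_k,kx\}^2\Big)^{1/2}\asymp\min_{0\le\kappa\le d}\big(\tau_\kappa+\kappa^{3/2}x\big),$$
and $\kappa=h$ attains the minimum up to a constant. This is the optimal form of the trade-off (1). For $\kappa\le\sqrt d$, its noise term is smaller by a factor of order $n\sqrt\kappa$. In addition, our $\epsilon$ covers the whole computation, whereas in (1) it covers one iteration. The flat profile $a_k=1$ gives $R_1\asymp\sqrt d$, in agreement with [2], so some decay is necessary for any gain.

**Exactly sparse gradients.** For every $\kappa$ and $r$,
$$R_r\asymp\min\big\{\sqrt\kappa,\ \kappa\sqrt x,\ \sqrt r\,\kappa^{3/2}x\big\}.$$
The case $\kappa=1$ shows where $\sqrt r$ comes from. The hard loss is $p\max_{l\le r}(\pm\theta_{i_l})$. Its gradient shows one hidden coordinate at a time, but reducing the loss requires moving all $r$ of them. Privacy conceals them up to slope $p\asymp rx$, and missing them costs order $p/\sqrt r\asymp\sqrt r\,x$. The slope cannot exceed $1$, so the growth stops at $r\asymp1/x$.

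**Power laws.** Let $a_k=k^{-\alpha}$ with $\alpha>1/2$, and let $x\le1/2$. Then $h\asymp x^{-1/(\alpha+1)}$. Summing (2) gives the following orders, with constants that also depend on $\alpha$.

| Decay | Differentiable ($r=1$) | Unrestricted ($r=\infty$) |
|---|---|---|
| $1/2<\alpha<2$ | $x^{(2\alpha-1)/(2\alpha+2)}$ | $x^{(2\alpha-1)/(2\alpha+2)}$ |
| $\alpha=2$ | $\sqrt x$ | $\sqrt{x\log(1/x)}$ |
| $\alpha>2$ | $x^{(2\alpha-1)/(2\alpha+2)}$ | $\sqrt x$ |

Faster decay always improves the exponent for differentiable losses. With unrestricted kinks, the exponent stops improving at $\alpha=2$.

## 5 Conclusions

We bounded the benefit that any purely private learner can draw from a compressible averaged gradient in high dimension. The optimal excess loss depends on the kink order as well as on the decay of the gradient. For sparse gradients, kinks of order $r$ cost a factor $\sqrt r$ until the rate reaches $1/\sqrt{n\epsilon}$.

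Three questions remain open. For general profiles and intermediate $r$, our bounds differ by a factor $\log^2(2r)$. We do not treat $d<2n\epsilon$. Finally, our algorithms know $a$ and $r$ and search exponentially large sets, and we do not know whether the same rates can always be reached in polynomial time.
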